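\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\etab}{\bar\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Six states suffice to realize every finite $\eta$-mixing matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\eta$-mixing matrix of a random sequence records how strongly each observation can affect each later block. Kontorovich proved that every strictly upper-triangular $n\times n$ matrix with entries in $[0,1]$, nonincreasing along each row to the right of the diagonal, arises in this way. His construction has $2^{n-1}$ states, and he considered it unlikely that a constant number would do.

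We show that six states suffice for every $n$ and every such matrix, and that three do not. The optimal number is two if all entries above the diagonal lie in $(0,1)$, three if they lie in $(0,1]$, and four if no row repeats a value in $(0,1)$. We also show that every valid mixing rate function is attained exactly by a binary process.
\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

A theorem proved under a mixing hypothesis raises the question of which values the mixing coefficients can take. For the classical coefficients this question has a long history; we refer to Kesten and O'Brien \cite{KO} and to Bradley \cite[Chapter 26]{Bradley}. Here we study it for coefficients that come from concentration of measure, and we ask how many states are needed to produce them.

Let $\Omega$ be a finite set and let $(X_1,\dots,X_n)$ have law $\mu$ on $\Omega^n$. Write $X_i^j=(X_i,\dots,X_j)$. For $1\le i<j\le n$, put
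\begin{equation}\label{eq:eta}
\etab_{ij}(\mu)=\max_{y,w,w'}
\TV{\calL(X_j^n\mid X_1^i=yw)-\calL(X_j^n\mid X_1^i=yw')},
\end{equation}
where $\TV{\cdot}=\frac12\|\cdot\|_1$. As in \cite[(1.1)]{KR}, the maximum is over those $y\in\Omega^{i-1}$ and $w,w'\in\Omega$ for which both conditioning events have positive probability.

Coefficients of this kind go back to Marton \cite{Marton} and Samson \cite{Samson}, and Chazottes et al.\ \cite{CCKR} use a related coupling matrix. A result of Kontorovich and Ramanan \cite[Theorem 1.1]{KR} illustrates their role. Let $\Delta_n(\mu)$ be the upper-triangular matrix with unit diagonal and with the entries $\etab_{ij}$ above it. If $f:\Omega^n\to\R$ is $1$-Lipschitz in the Hamming metric, then for $t>0$,
\[
\mu\{|f-\mu f|\ge t\}\le 2\exp\left(-\frac{t^2}{2n\|\Delta_n(\mu)\|_\infty^2}\right).
\]

We identify a strictly upper-triangular matrix $H$ with the array $(h_{ij})_{i<j}$, and ``entry'' always means an entry of this array. Call $H$ \emph{valid} if
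\[
1\ge h_{i,i+1}\ge h_{i,i+2}\ge\dots\ge h_{in}\ge0\qquad(1\le i<n),
\]
and say that $\mu$ \emph{realizes} $H$ if $\etab_{ij}(\mu)=h_{ij}$ for all $i<j$. Kontorovich \cite[Lemma 2.1 and Theorem 2.7]{K} showed that the realizable matrices are exactly the valid ones. He builds one binary sequence for each row and runs these sequences independently in parallel, so that $|\Omega|=2^{n-1}$. In \cite[Remark 2.8]{K} he asks for a smaller state space, reports a binary construction for constant rows from \cite{thesis}, and expresses doubt that a constant number of states could suffice in general. We know of no later improvement of the bound $2^{n-1}$.

\subsection{Main results}

Our main result, Theorem \ref{thm:six}, states that \emph{every valid $n\times n$ matrix is realized on six states}, whatever the value of $n$.

We then examine how far six can be lowered. A \emph{tie} is an equality $h_{ij}=h_{i,j+1}$ whose common value lies strictly between $0$ and $1$; repeated zeros and ones are not ties. Theorem \ref{thm:sizes} gives the following values for the least number of states on which all valid $n\times n$ matrices of a given class can be realized, when $n\ge7$.

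\begin{center}
\begin{tabular}{lc}
Class of valid matrices & Least number of states\\ \hline
entries in $(0,1)$ & $2$\\
entries in $(0,1]$ & $3$\\
entries in $[0,1)$, no ties & $3$\\
no ties & $4$\\
entries in $[0,1)$ & $3$ or $4$\\
all & $4$, $5$ or $6$
\end{tabular}
\end{center}

In particular, Lebesgue-almost every valid matrix is realized by a binary sequence. We do not determine the exact values in the last two lines.

Since our alphabets do not grow with $n$, some infinite matrices can also be prescribed in full on finitely many states (Corollary \ref{cor:infinite}). Finally, for every nondecreasing $r$ with $1\le r(n)\le n$, we give a binary process with $\|\Delta_n\|_\infty=r(n)$ for all $n$ (Proposition \ref{prop:rate}). The corresponding statement in \cite[Corollary 2.9]{K} has uncountably many states and concerns only the upper limit of the ratio of the two sides. This answers both questions of \cite[Remark 2.10]{K}. As in \cite{K}, processes are not required to be stationary.

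The reason few states suffice is that \eqref{eq:eta} is a maximum over pasts, however improbable. A row of $H$ needs to be attained after only one past. All rows can therefore share a single signal bit, provided that each uses it rarely. Letting rare events carry the dependence is a familiar device in examples of mixing sequences, and our treatment of a single row, Lemma \ref{lem:row}(a), is taken from \cite{K}. The work lies in making the rows share the bit while keeping every coefficient exact.

\subsection{Notation}

Intervals of positions, such as $[j,n]$, consist of integers, and $0^k$ is a word of $k$ zeros. For a valid $H$ we set $h_{k,n+1}=0$ and
\[
m_k=\max\bigl(\{k\}\cup\{j:h_{kj}>0\}\bigr),\qquad
a_k=\max\bigl(\{k\}\cup\{j:h_{kj}=1\}\bigr).
\]
For laws $P,Q$ of sequences ending at position $n$, let $d_j(P,Q)$ be the total variation distance between their marginals on $[j,n]$, with $d_{n+1}=0$. If $x$ is a word on $[j,n]$, then $P(x)$ denotes its marginal probability.

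We use the following standard facts without comment. Total variation distance does not increase when the same random map is applied to both laws. It is unchanged by adjoining a common independent factor. It is at most the probability of disagreement in any coupling.

\section{Constructions and proofs}

We start with a single row $k$. For $\theta=(\theta_{k+1},\dots,\theta_n)\in[0,1]^{n-k}$ and $s\in\{-1,0,1\}$, let $\pi_\theta^s$ be the law of independent signs $V_{k+1},\dots,V_n\in\{-1,1\}$ with means $s\theta_{k+1},\dots,s\theta_n$. Part (a) of the first lemma is the backward construction of \cite[Lemma 2.4]{K}, conditioned on the $k$th coordinate. Part (b) provides the room that the other rows will need.

\begin{lemma}\label{lem:row}
Fix $1\le k<n$.
\begin{enumerate}
\item[(a)] If $H$ is valid, there is a $\theta$, with $\theta_j\le h_{kj}$, such that $d_j(\pi_\theta^1,\pi_\theta^{-1})=h_{kj}$ for all $j>k$.
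\item[(b)] For any $\theta$ and $j>k$, if $d_j(\pi_\theta^1,\pi_\theta^{-1})>0$, then $d_j(\pi_\theta^0,\pi_\theta^{\pm1})<d_j(\pi_\theta^1,\pi_\theta^{-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\theta_{j+1},\dots,\theta_n$ have been chosen. As a function of $\theta_j$, the distance $d_j(\pi_\theta^1,\pi_\theta^{-1})$ is continuous, equals $h_{k,j+1}$ at $0$, and equals $1$ at $1$. Hence it takes the value $h_{kj}$. The distance on coordinate $j$ alone is $\theta_j$, so $\theta_j\le h_{kj}$.

(b) On $[j,n]$, the densities of $\pi_\theta^{\pm1}$ with respect to $\pi_\theta^0$ are $L^\pm(v)=\prod_{l\ge j}(1\pm\theta_lv_l)$, and $L^+L^-\le1$. By hypothesis the set $E=\{L^+>1\}$ is nonempty, and $L^-<1$ on it. Thus
\[
d_j(\pi_\theta^0,\pi_\theta^1)=\pi_\theta^1(E)-\pi_\theta^0(E)
<\pi_\theta^1(E)-\pi_\theta^{-1}(E)\le d_j(\pi_\theta^1,\pi_\theta^{-1}).
\]
The map $v\mapsto-v$ gives the other case.
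\end{proof}

Now we combine the rows. Fix a valid $H$, a number $0<\eps<1$, and for each $k<n$ a vector $\theta(k)=(\theta_{kl})_{l>k}$ as above, with $\theta_{kl}=0$ for $l>m_k$. Let $U_1,\dots,U_n$ be independent, with
\begin{equation}\label{eq:U}
\Pr\{U_l=1\}=\Pr\{U_l=-1\}=\eps/2,\qquad \Pr\{U_l=0\}=1-\eps.
\end{equation}
The \emph{controller} of position $l$ is the least $k$ such that
\[
k<l\le m_k\quad\text{and}\quad U_k\ne0,
\]
if there is one. Given $U_1^n$, let $V_1,\dots,V_n$ be independent signs, where $V_l$ has mean $U_k\theta_{kl}$ if $k$ is the controller of $l$, and mean $0$ if $l$ has no controller. Let $\mu$ be the law of the sequence
\[
X_l=(U_l,V_l)\in\{-1,0,1\}\times\{-1,1\}.
\]
The conditional mean of $V_l$ depends only on $U_1^{l-1}$. Consequently the law of $X_{k+1}^n$ given $X_1^k$ depends only on the value $u$ of $U_1^k$. Denote it by $P_u$, and write $P_k^s$ for $P_u$ when $u=0^{k-1}s$.

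\begin{lemma}\label{lem:past}
For all $k<j$, we have $\etab_{kj}(\mu)=\max_{s,s'\in\{-1,0,1\}}d_j(P_k^s,P_k^{s'})$.
\end{lemma}

\begin{proof}
The prefixes $(0,1)^{k-1}(s,1)$ have positive probability, so the left side is at least the right side.

For the converse, fix $y\in\{-1,0,1\}^{k-1}$. Let $J$ be the set of $l>k$ such that $l\le m_i$ for some $i<k$ with $y_i\ne0$. Suppose that $U_1^{k-1}=y$. For $l\in J$, the controller of $l$ and the mean of $V_l$ are determined by $y$. For $l>k$ outside $J$, they are the same functions of $U_k^n$ as when $U_1^{k-1}=0^{k-1}$. So $P_{ys}$ is obtained from $P_k^s$ by replacing $V_l$, $l\in J$, with fresh independent signs whose means depend only on $y$. This operation acts on each position separately and does not depend on $s$. Therefore $d_j(P_{ys},P_{ys'})\le d_j(P_k^s,P_k^{s'})$.
\end{proof}

\begin{lemma}\label{lem:dist}
Fix $k$ and write $\pi^s=\pi^s_{\theta(k)}$. If $j>m_k$, then $d_j(P_k^s,P_k^{s'})=0$ for all $s,s'$. If $k<j\le m_k$, then
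\begin{equation}\label{eq:dist}
d_j(P_k^1,P_k^{-1})=d_j(\pi^1,\pi^{-1}),\qquad
d_j(P_k^0,P_k^{\pm1})\le d_j(\pi^0,\pi^{\pm1})+n\eps.
\end{equation}
\end{lemma}

\begin{proof}
Split $X_{k+1}^n$ into $Y=V_{k+1}^{m_k}$ and $Z=(U_{k+1}^n,V_{m_k+1}^n)$. Since $k$ never controls a position beyond $m_k$, the law of $Z$ under $P_k^s$ does not depend on $s$. This proves the first assertion.

Under $P_k^{\pm1}$, all positions in $[k+1,m_k]$ are controlled by $k$, whatever the value of $U_{k+1}^n$. Hence $Y$ is independent of $Z$, and its law is the marginal of $\pi^{\pm1}$ on $[k+1,m_k]$. As $\theta_{kl}=0$ for $l>m_k$, the equality in \eqref{eq:dist} follows.

Let $Q$ be the law under which $Z$ is distributed as above and $Y$ is uniform and independent of $Z$. For the same reason, $d_j(Q,P_k^{\pm1})=d_j(\pi^0,\pi^{\pm1})$. The measures $Q$ and $P_k^0$ coincide on the event that $U_l=0$ for all $l>k$. Thus $d_j(P_k^0,Q)\le\sum_{l>k}\Pr\{U_l\ne0\}\le n\eps$, and the triangle inequality completes the proof.
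\end{proof}

The main result follows from these three lemmas.

\begin{theorem}\label{thm:six}
Let $|\Omega|=6$. For every $n\ge2$ and every valid $n\times n$ matrix $H$, there is a probability measure $\mu$ on $\Omega^n$ with
\[
\etab_{ij}(\mu)=h_{ij}\qquad(1\le i<j\le n).
\]
\end{theorem}

\begin{proof}
Choose each $\theta(k)$ by Lemma \ref{lem:row}(a). By Lemma \ref{lem:row}(b), there are numbers $\gamma_k\in(0,1]$ with
\begin{equation}\label{eq:slack}
d_j(\pi^0_{\theta(k)},\pi^{\pm1}_{\theta(k)})\le h_{kj}-\gamma_k\qquad(k<j\le m_k).
\end{equation}
Take $\eps=\min_k\gamma_k/n$. Lemma \ref{lem:dist} gives $d_j(P_k^1,P_k^{-1})=h_{kj}$ and $d_j(P_k^0,P_k^{\pm1})\le h_{kj}$ for all $k<j$. Now apply Lemma \ref{lem:past}.
\end{proof}

\begin{remark}
The symbol $U_k$ has three values for a reason. The pair $\pm1$ attains row $k$ with no interference from later rows. The value $0$ leaves the signal bit free for those rows, and the interference they cause is absorbed by \eqref{eq:slack}.
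\end{remark}

We next give the obstructions to using fewer states.

\begin{lemma}\label{lem:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge3$, the matrix with all entries equal to $1$ is not realized on two states.
\end{enumerate}
Suppose now that $h_{1j}=0$ for $j\ge3$, that $\frac12>h_{23}>h_{24}>\dots>h_{2n}>0$, and that all rows after the second vanish.
\begin{enumerate}
\item[(b)] If $n\ge6$ and $h_{12}=1$, then $H$ is not realized on three states.
\item[(c)] If $n\ge7$ and $0<h_{12}<h_{23}/2$, then $H$ is not realized on two states.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On two states, $\etab_{1n}=1$ makes $X_n$ a function of $X_1$, and then $\etab_{2n}=0$.

For (b) and (c), suppose that $\mu$ realizes $H$. We consider only prefixes of positive probability. Let $p_w$ be the law of $X_2$ given $X_1=w$, and let $\nu_{wa}$ be the law of $X_3^n$ given $X_1^2=wa$. For $i\ge3$, the equality $\etab_{i,i+1}=0$ says that $X_i$ is independent of $X_{i+1}^n$ given $X_1^{i-1}$. Hence each $\nu_{wa}$ is a product measure. Since $\etab_{13}=0$, the mixture
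\[
\nu=\sum_a p_w(a)\nu_{wa}
\]
does not depend on $w$. Say that a position $l\ge3$ \emph{varies at $w$} if the $l$th marginal of $\nu_{wa}$ depends on $a$. A position that varies at no $w$ is a common independent factor in every comparison defining $\etab_{2l}$, which would give $h_{2l}=h_{2,l+1}$. So each of the $n-2$ positions varies at some $w$.

(b) By convexity, $\TV{\nu_{wa}-\nu}\le h_{23}<\frac12$, so no two of the $\nu_{wa}$ are mutually singular. Therefore $\etab_{12}=1$ forces some $p_{w'}$ and $p_{w''}$ to have disjoint supports. With three states, one of them is a point mass, and so $\nu$ is a product measure.

Fix $w$, and consider the functions $f_{l,b}(a)=\nu_{wa}\{X_l=b\}-\nu\{X_l=b\}$ in $L^2(p_w)$. They have mean zero, and for $l\ne l'$,
\[
\langle f_{l,b},f_{l',b'}\rangle=\nu\{X_l=b,\,X_{l'}=b'\}-\nu\{X_l=b\}\,\nu\{X_{l'}=b'\}=0.
\]
Each position that varies at $w$ contributes a nonzero function. Hence at most $|\operatorname{supp}p_w|-1$ positions vary at $w$. This allows one position in total for $w'$ and $w''$, and two for the remaining state. Thus $n-2\le3$, a contradiction.

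(c) Take $\Omega=\{0,1\}$. Both values of $X_1$ occur, because $h_{12}>0$. Put $\beta_w=p_w(1)$ and
\[
g_{wl}=\sqrt{\beta_w(1-\beta_w)}\,\bigl(\nu_{w1}\{X_l=1\}-\nu_{w0}\{X_l=1\}\bigr),
\]
with $g_{wl}=0$ if $\beta_w\in\{0,1\}$. Under $\nu$, the covariance of $X_l$ and $X_{l'}$ equals $g_{wl}g_{wl'}$ for $l\ne l'$ and for either $w$. As $n-2\ge5$, one of the vectors $g_w$ has three nonzero coordinates. Such a vector is determined up to sign by these products, so $g_1=\pm g_0$ and $0<\beta_w<1$. The mixed third central moment of these three coordinates is
\[
\frac{1-2\beta_w}{\sqrt{\beta_w(1-\beta_w)}}\;g_{wl}\,g_{wl'}\,g_{wl''},
\]
and the fraction is strictly decreasing in $\beta_w$. So $(\beta_1,g_1)$ is either $(\beta_0,g_0)$ or $(1-\beta_0,-g_0)$.

The pair $(\beta_w,g_w)$ and the means of $\nu$ determine $\nu_{w0}$ and $\nu_{w1}$. In the first case we get $\etab_{12}=0$, which is false. In the second, the two conditional laws of $X_2^n$ differ by flipping $X_2$. Then $\TV{\nu_{00}-\nu_{01}}=h_{23}$ and
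\[
\etab_{12}=\|(1-\beta_0)\nu_{00}-\beta_0\nu_{01}\|_1
\ge\max\bigl\{|1-2\beta_0|,\ h_{23}-|1-2\beta_0|\bigr\}\ge h_{23}/2,
\]
which is also false.
\end{proof}

We turn to constructions on smaller alphabets. When no entry equals $1$, two states can be saved by discarding the signal at the rare positions where $U_l\neq0$.

\begin{lemma}\label{lem:noones}
A valid matrix with entries in $[0,1)$ is realized on four states.
\end{lemma}

\begin{proof}
In the six-state construction, replace $(U_l,V_l)$ by $(U_l,0)$ whenever $U_l\ne0$. The proof of Lemma \ref{lem:past} still applies, with only the visible signs resampled. So does the proof of Lemma \ref{lem:dist}, once $d_j$ on the right sides of \eqref{eq:dist} is replaced by $d_j^\eps$. Here $d_j^\eps$ is the expected distance between the marginals on the random set $\{l\ge j:U_l=0\}$. Note that $|d_j^\eps-d_j|\le n\eps$.

Let $\eps<1-\max_{k<j}h_{kj}$. The distance $d_j^\eps(\pi^1_\theta,\pi^{-1}_\theta)$ equals $d_{j+1}^\eps(\pi^1_\theta,\pi^{-1}_\theta)$ at $\theta_j=0$, and is at least $1-\eps$ at $\theta_j=1$. The backward construction therefore gives vectors $\theta^\eps(k)$, vanishing beyond $m_k$, for which this distance is $h_{kj}$ for all $j>k$.

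Along some sequence $\eps\to0$, all these vectors converge. Each limit $\theta(k)$ satisfies the equalities of Lemma \ref{lem:row}(a), and hence \eqref{eq:slack} for some $\gamma_k>0$. For small $\eps$ in the sequence, continuity gives
\[
d_j^\eps(\pi^0_{\theta^\eps(k)},\pi^{\pm1}_{\theta^\eps(k)})+n\eps<h_{kj}\qquad(k<j\le m_k).
\]
We conclude as in Theorem \ref{thm:six}.
\end{proof}

The remaining constructions use a one-sided signal, whose parameters are explicit. For a valid matrix $T=(t_{kj})$, put
\begin{equation}\label{eq:q}
q_{kl}=\frac{t_{kl}-t_{k,l+1}}{1-t_{k,l+1}}\quad(\text{with }0/0=0),
\qquad\text{so that}\qquad \prod_{l\ge j}(1-q_{kl})=1-t_{kj}.
\end{equation}
Independent Bernoulli variables with parameters $q_{kl}$, $l>k$, are thus at $d_j$-distance $t_{kj}$ from the zero sequence.

\begin{lemma}\label{lem:nozeros}
A valid matrix with entries in $(0,1]$ is realized on three states.
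\end{lemma}

\begin{proof}
Take $T=H$ in \eqref{eq:q} and $\eps=\min_{k<j}h_{kj}/n$. Draw the $X_l\in\{-1,0,1\}$ independently with the law \eqref{eq:U} until the first nonzero symbol appears, say at position $k$. If it is $-1$, continue with zeros. If it is $1$, let the $X_l$, $l>k$, be independent Bernoulli$(q_{kl})$ variables.

Pasts $y$ containing a nonzero symbol contribute $0$ to \eqref{eq:eta}. After each of the three prefixes $0^{k-1}s$, the zero word on $[j,n]$ has probability at least $1-h_{kj}$; for $s=0$ this holds because $n\eps\le h_{kj}$. So the three pairwise distances are at most $h_{kj}$. The pair $s=\pm1$ attains this value.
\end{proof}

The next two constructions first produce approximate values, which we correct by a fixed point argument. Given a valid $H$, let
\[
D=\{(k,l):k<l\le n,\ 1>h_{kl}>h_{k,l+1}\},\qquad
B=\prod_{(k,l)\in D}[h_{kl}-\rho,\,h_{kl}+\rho].
\]
For $t\in B$, form $T=(t_{kj})$ from $H$ as follows: for each $(k,l)\in D$, replace all entries of row $k$ that equal $h_{kl}$ by $t_{kl}$. Fix $\rho>0$ so small that every such $T$ is valid and has the same zeros, ones and strict decreases as $H$. By compactness, there is a $c>0$ such that the numbers \eqref{eq:q} satisfy $c\le q_{kl}\le1-c$ for all $t\in B$ and $(k,l)\in D$.

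\begin{lemma}\label{lem:fixed}
Let $(\mu_t)_{t\in B}$ be a continuous family of probability measures on $\Omega^n$ with a common support. Suppose that, for each $t$, the matrix $\etab(\mu_t)$ retains all zeros, ones and ties of $H$, and that $|\etab_{kl}(\mu_t)-t_{kl}|\le\rho$ for $(k,l)\in D$. Then some $\mu_t$ realizes $H$.
\end{lemma}

\begin{proof}
Because the support is fixed, $F(t)=(\etab_{kl}(\mu_t))_{(k,l)\in D}$ is continuous. Let $h$ be the center of $B$. The map $t\mapsto h+t-F(t)$ sends $B$ into itself, so it has a fixed point by Brouwer's theorem. At that point $F(t)=h$. Every entry outside $D$ is a zero, a one, or linked by ties to an entry in $D$.
\end{proof}

\begin{lemma}\label{lem:noties}
A valid matrix without ties is realized on four states. If it also has no entry equal to $1$, it is realized on three.
\end{lemma}

\begin{proof}
Call $k$ \emph{full} if $a_k>k$. Fix $t\in B$ and $0<\eps<1$ with $2n\eps\le\rho$. Take independent variables $\widetilde U_l$ with the law \eqref{eq:U} and $\xi_{kl}\sim\text{Bernoulli}(q_{kl})$ for $(k,l)\in D$. Set $\xi_{kl}=0$ outside $D$.

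In the course of the construction, a future position $l$ may be \emph{pinned} to a bit $W_l$. We put $W_l=0$ at positions that are never pinned. For $l=1,\dots,n$ in turn, do the following.
\begin{enumerate}
\item If $\widetilde U_l=-1$, and either $l$ is not full or $a_l$ is already pinned, set $U_l=0$. Otherwise set $U_l=\widetilde U_l$.
\item If $l$ is full, $U_l\ne0$, and $a_l$ is not yet pinned, pin $a_l$ to $W_{a_l}=(1+U_l)/2$.
\item If $l$ is pinned, set $V_l=W_l$. Otherwise set $V_l=\max\{\xi_{kl}:k<l,\ U_k=1\}$, with $\max\emptyset=0$.
\item With $\oplus$ denoting addition modulo $2$, output
\[
X_l=\begin{cases}
(0,V_l)&\text{if }U_l=0,\\
(1,W_l)&\text{if }U_l\ne0\text{ and $l$ is not full},\\
(1,W_l\oplus W_{a_l})&\text{if }U_l\ne0\text{ and $l$ is full}.
\end{cases}
\]
\end{enumerate}
The law $\mu_t$ of the output is continuous in $t$, and its support does not depend on $t$. If no row is full, the state $(1,1)$ never occurs.

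By induction, $X_1^l$ determines $U_1^l$. Indeed, the first bit of $X_l$ tells whether $U_l=0$. A nonzero $U_l$ equals $1$ unless $l$ is full and $a_l$ was not yet pinned. In that case the second bit reveals $W_{a_l}$, and hence $U_l$, because $W_l$ is determined by $U_1^{l-1}$. It follows that the law of $X_{k+1}^n$ given $X_1^k$ is obtained by continuing the procedure from $U_1^k$, with fresh variables $\widetilde U_l$ and $\xi_{il}$ for $l>k$.

\emph{Entries with $j\le a_k$.} There are functions $\psi_l$ such that $W_l=\psi_l(X_l^n)$ whenever $l$ is pinned. They are defined by backward recursion: take the second bit of $X_l$, and add $\psi_{a_l}(X_{a_l}^n)$ modulo $2$ if $l$ is full and the first bit of $X_l$ is $1$. This is correct because $a_l$ is pinned in the latter case. Now let $k$ be full and $U_1^{k-1}=0^{k-1}$. The values $U_k=\pm1$ both occur, and they pin $a_k$ to different bits. The two conditional laws of $X_{a_k}^n$ are thus mutually singular, and $\etab_{kj}(\mu_t)=1$ for $k<j\le a_k$.

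\emph{Entries with $j>a_k$.} Couple two continuations that share $U_1^{k-1}$ by using the same fresh variables. The value of $U_k$ can affect the pinning only at $a_k$, and it does not affect the set $\{l>k:U_l=1\}$. Hence, for $l>a_k$, the two values of $X_l$ can differ only if $\xi_{kl}=1$. By \eqref{eq:q}, $\etab_{kj}(\mu_t)\le t_{kj}$. In particular, the zeros of $H$ are retained.

For a lower bound, take $U_1^{k-1}=0^{k-1}$. With probability at least $1-n\eps$, all $\widetilde U_l$ with $l>k$ vanish. On this event, for $l\ge j$, we have $X_l=(0,0)$ if $U_k=0$ and $X_l=(0,\xi_{kl})$ if $U_k=1$. So $\etab_{kj}(\mu_t)\ge t_{kj}-2n\eps$. As $H$ has no ties, Lemma \ref{lem:fixed} applies.
\end{proof}

On two states, the same symbol must both activate a row and carry its signal. To retain ties in that setting, we control the sign of the difference of two conditional laws at every word.

\begin{lemma}\label{lem:binary}
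A valid matrix with entries in $(0,1)$ is realized by a strictly positive measure on $\{0,1\}^n$.
\end{lemma}

\begin{proof}
Let $S_k=\{l:(k,l)\in D\}$. Then $n\in S_k$ for $k<n$, and $q_{kl}=0$ for $l\notin S_k$. We shall choose $\delta\in(0,\frac12)$ small, and then $\eps>0$ small. All implied constants, and all bounds described as constant, depend only on $n$ and $c$; in particular they are uniform in $t\in B$. Put $\eps_l=\eps^{3^{n-l}}$, so that
\begin{equation}\label{eq:scales}
\eps_l=\eps\prod_{i>l}\eps_i^2 .
\end{equation}

We generate $X_1,\dots,X_n$ in order and \emph{mark} some of the positions that carry a $1$. At step $l$, let $A$ be the set of positions marked so far. Put $\lambda_i=1$ for the first of them and $\lambda_i=1-\delta$ for the others.
\begin{itemize}
\item If $l\in S_i$ for some $i\in A$, this is a \emph{signal step}. Let $X_l=0$ with probability $\prod_{i\in A}(1-\lambda_iq_{il})$. Position $l$ is not marked.
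\item Otherwise this is a \emph{marking step}. Let $X_l=1$ with probability
\[
\begin{cases}
\eps_l&\text{if no $1$ has appeared yet},\\
\eps_l\,(1-c/2)/(1-t_{i,i+1})&\text{if the latest $1$ is at a marked position $i$},\\
\eps_l^2&\text{if the latest $1$ is at an unmarked position}.
\end{cases}
\]
Position $l$ is marked if $X_l=1$.
\end{itemize}
The marks are determined by the output, and the first $1$ is always marked. For small $\eps$, every transition probability at step $l$ is at least $\eps_l^2$. Transitions that create no mark have probability bounded below by a positive constant. We obtain a strictly positive measure $\mu_t$, continuous in $t$.

Fix $k<j$. Let $P$ and $Q$ be the laws of $X_{k+1}^n$ after the prefixes $0^k$ and $0^{k-1}1$, respectively.

\medskip
\emph{Step 1: the maximizing past.} After any prefix, a further mark has probability $O(\eps)$. So the future is within $O(\eps)$, in total variation, of independent bits with $\Pr\{X_l=0\}=\prod_{i\in A}(1-\lambda_iq_{il})$, where $A$ is the set of marks of the prefix. In particular, $d_j(P,Q)=t_{kj}+O(\eps)$.

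Consider a past $y\ne0^{k-1}$. If $k$ is a signal step after $y$, then $y$ contributes $O(\eps)$ to \eqref{eq:eta}, whereas $t_{kj}\ge c$. If $k$ is a marking step, marking $k$ changes the independent bits by turning each bit $l$ into $1$ with probability $(1-\delta)q_{kl}$. The contribution of $y$ is then at most
\[
1-\prod_{l\ge j}\bigl(1-(1-\delta)q_{kl}\bigr)+O(\eps)\le t_{kj}-\delta c^n+O(\eps),
\]
since $q_{kn}\ge c$ and all $q_{kl}\le1-c$. Hence, if $\eps$ is small in terms of $\delta$,
\begin{equation}\label{eq:approx}
\etab_{kj}(\mu_t)=d_j(P,Q)=t_{kj}+O(\eps).
\end{equation}

\emph{Step 2: the sign of $P-Q$.} We claim that for every word $x$ on $[j,n]$,
\begin{equation}\label{eq:sign}
Q(x)<P(x)\ \text{ if $x$ vanishes on $S_k\cap[j,n]$},\qquad Q(x)>P(x)\ \text{ otherwise}.
\end{equation}
For the zero word this follows from Step 1. Otherwise let $l$ be the position of the first $1$ in $x$, and extend $x$ by initial zeros to a word $z$ on $[k+1,n]$. Both $P(z)$ and $Q(z)$ are at least a constant times $\prod_{i\ge j}\eps_i^2$. Under either law, a mark in $[k+1,j-1]$ has probability $O(\eps_{j-1})$. By \eqref{eq:scales}, this is $O(\eps)$ times the probability of $z$. Under $P$, any $1$ in $[k+1,j-1]$ entails such a mark, so
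\begin{equation}\label{eq:Px}
P(x)=(1+O(\eps))P(z).
\end{equation}
We also have
\begin{equation}\label{eq:Qx}
Q(x)=(1+O(\eps))Q(z)\qquad\text{if }l\notin S_k.
\end{equation}
To see this, it remains to consider extensions $z'\ne z$ of $x$ with no mark in $[k+1,j-1]$ under $Q$. For both $z$ and $z'$, step $l$ creates a mark. Its probability is of order $\eps_l$ for $z$ and equals $\eps_l^2$ for $z'$. All later transition probabilities agree. Thus $Q(z')=O(\eps)Q(z)$, which proves \eqref{eq:Qx}.

Now follow the word $z$ under both laws. Let $b$ be the first position of $S_k$ that is marked under $P$, with $b=n+1$ if there is none. By induction, the marks in $[k+1,b-1]$ are the same under both laws. Indeed, at a position outside $S_k$ the two steps have the same type, and a position in $S_k$ is never marked under $Q$. For $k<i<b$, the ratio of the $Q$-transition to the $P$-transition is therefore as follows, up to a factor $1+O(\delta+\eps)$:
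\begin{center}
\begin{tabular}{ll}
$i\notin S_k$, $i=l$: & $(1-c/2)/(1-t_{k,k+1})$,\\
$i\notin S_k$, $i\ne l$: & $1$,\\
$i\in S_k$, $z_i=0$: & $1-q_{ki}$,\\
$i\in S_k$, $z_i=1$: & at least $1$, hence at least $(1-q_{ki})/(1-c)$.
\end{tabular}
\end{center}
In the second line, if the step creates a mark, then $i>l$, and the latest $1$ has the same position and status under both laws. In the last line, $i$ is a signal step under both laws because $i<b$, and the extra factor $1-q_{ki}$ under $Q$ lowers the probability of $0$. The error $O(\delta)$ accounts for the two values of $\lambda_l$.

Suppose that $b\le n$. Then $x_b=1$ and $b\in S_k$. The ratios before $b$ are bounded below by a constant. At $b$, the $Q$-transition is bounded below by a constant and the $P$-transition is $O(\eps_b)$. The later ratios have product at least $\prod_{i>b}\eps_i^2$. By \eqref{eq:scales}, $Q(z)/P(z)$ is at least a constant times $1/\eps$. Since $Q(x)\ge Q(z)$, \eqref{eq:Px} gives $Q(x)>P(x)$.

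Suppose that $b=n+1$. Then $l\notin S_k$, because $l$ is marked under $P$. Multiply the ratios, and use $\prod_{i\in S_k}(1-q_{ki})=1-t_{k,k+1}$ together with \eqref{eq:Px} and \eqref{eq:Qx}. We obtain
\[
\frac{Q(x)}{P(x)}=(1-c/2)\,G\,\bigl(1+O(\delta+\eps)\bigr),
\]
where $G=1$ if $x$ vanishes on $S_k\cap[j,n]$, and $G\ge1/(1-c)$ otherwise. As $1-c/2<1<(1-c/2)/(1-c)$, this proves \eqref{eq:sign} for small $\delta$ and $\eps$.

\medskip
\emph{Step 3: ties.} Let $E_j$ be the event that $X_i=0$ for all $i\in S_k\cap[j,n]$. By \eqref{eq:approx} and \eqref{eq:sign}, $\etab_{kj}(\mu_t)=P(E_j)-Q(E_j)$. If $h_{kj}=h_{k,j+1}$, then $j\notin S_k$ and $E_j=E_{j+1}$. So all ties are retained. For small $\eps$, the error in \eqref{eq:approx} is at most $\rho$, and Lemma \ref{lem:fixed} applies.
\end{proof}

We can now collect the upper and lower bounds.

\begin{theorem}\label{thm:sizes}
Let $n\ge7$. The least number of states on which all valid $n\times n$ matrices of a given class can be realized is
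\begin{enumerate}
\item[(a)] two, for the matrices with entries in $(0,1)$;
\item[(b)] three, for those with entries in $(0,1]$;
\item[(c)] three, for those with entries in $[0,1)$ and no ties;
\item[(d)] four, for those with no ties;
\item[(e)] three or four, for those with entries in $[0,1)$;
\item[(f)] four, five or six, for all valid matrices.
\end{enumerate}
The upper bounds hold for every $n\ge2$.
\end{theorem}

\begin{proof}
The upper bounds are Lemma \ref{lem:binary} for (a), Lemma \ref{lem:nozeros} for (b), Lemma \ref{lem:noties} for (c) and (d), Lemma \ref{lem:noones} for (e), and Theorem \ref{thm:six} for (f). One state realizes only the zero matrix. The other lower bounds are Lemma \ref{lem:lower}(a) for (b), Lemma \ref{lem:lower}(c) for (c) and (e), and Lemma \ref{lem:lower}(b) for (d) and (f).
\end{proof}

\begin{remark}
A matrix that needs more than four states must have a zero, a one and a tie. We do not know whether such a matrix exists. Note also that the matrix in Lemma \ref{lem:lower}(a) has constant rows. With null prefixes excluded as in \eqref{eq:eta}, the binary result for constant rows reported in \cite[Remark 2.8]{K} therefore needs a restriction on entries equal to $1$.
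\end{remark}

We close with processes. For a measure $\mu$ on $\Omega^\N$, define $\etab_{ij}(\mu)$ by \eqref{eq:eta} with $n=\infty$. Validity and realization of infinite matrices are defined as before.

\begin{corollary}\label{cor:infinite}
Let $H=(h_{ij})_{1\le i<j<\infty}$ be valid.
\begin{enumerate}
\item[(a)] If each row has finitely many nonzero entries, then $H$ is realized by a process on six states.
\item[(b)] If all entries are positive, each row tends to $0$, and $\sup_{j>l}h_{lj}/h_{kj}<\infty$ for all $k<l$, then $H$ is realized by a process on three states.
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts we replace $\eps$ in \eqref{eq:U} by a number $\eps_l$ that depends on the position.

(a) Choose $\theta(k)$ and $\gamma_k$ as in Theorem \ref{thm:six}; for each $k$ this involves finitely many coordinates. Put $\eps_l=2^{-l}\min_{k\le l}\gamma_k$. The proofs of Lemmas \ref{lem:past} and \ref{lem:dist} apply with $n=\infty$, and the error $n\eps$ becomes $\sum_{l>k}\eps_l\le\gamma_k$.

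(b) Since the rows tend to $0$, the product formula \eqref{eq:q} remains true. Choose $0<\eps_l\le2^{-l}$ so that $\eps_l\le2^{-l}h_{kl}$ and $\eps_lh_{lj}\le2^{-l}h_{kj}$ whenever $k<l<j$. Use the construction of Lemma \ref{lem:nozeros}. After the prefix $0^k$, the probability of a nonzero symbol in $X_j^\infty$ is at most
\[
\sum_{k<l<j}\eps_lh_{lj}+\sum_{l\ge j}\eps_l\le h_{kj}.
\]
The rest of that proof is unchanged.
\end{proof}

Part (b) covers, for example, $h_{ij}=(j-i)^{-\alpha}$ and $h_{ij}=e^{-\alpha(j-i)}$ for every $\alpha>0$.

Following \cite{K}, define the rate of a process by $R_\mu(n)=\|\Delta_n(\mu_n)\|_\infty$, where $\mu_n$ is the law of $X_1^n$ and the norm is the largest row sum. A function $r:\N\to\R$ is a \emph{valid rate function} if it is nondecreasing and $1\le r(n)\le n$. To prescribe the rate, a single row with a one-sided signal is enough.

\begin{proposition}\label{prop:rate}
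For every valid rate function $r$, there is a probability measure $\mu$ on $\{0,1\}^\N$ with $R_\mu(n)=r(n)$ for all $n$.
\end{proposition}

\begin{proof}
For $l\ge2$, put
\[
q_l=\frac{r(l)-r(l-1)}{l-r(l-1)}\in[0,1].
\]
Let $X_1$ be a fair bit. If $X_1=0$, continue with zeros. If $X_1=1$, let the $X_l$, $l\ge2$, be independent Bernoulli$(q_l)$ variables. Only the first row of $\etab(\mu_n)$ can be nonzero, and $\etab_{1j}(\mu_n)=1-\prod_{l=j}^n(1-q_l)$. Hence
\[
R_\mu(n)=n-s_n,\qquad\text{where}\qquad s_n=\sum_{j=2}^n\prod_{l=j}^n(1-q_l).
\]
We have $s_1=0=1-r(1)$ and $s_n=(1-q_n)(1+s_{n-1})$. Since $1-q_n=(n-r(n))/(n-r(n-1))$, induction gives $s_n=n-r(n)$.
\end{proof}

\end{document}
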